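# MINIMAX BIAS-CORRECTED SPECTRAL ESTIMATION FOR ARMA MODELS OF GROWING ORDER

Claude

*Autonomous unpublished manuscript*

## Abstract

From $N$ observations of an ARMA process, the trapezoidal lag-window estimates the spectral density at a point with mean squared error $O(\log N/N)$. This bound uses the ARMA model only through the geometric decay of the autocovariances. We determine how far it can be improved when upper bounds $n,m$ on the ARMA orders are also given. The setting is that of zero-mean Gaussian series with a known envelope $De^{-d|s|}$ for the autocovariances and a known positive lower bound for the spectrum.

At a fixed frequency, the minimax relative mean squared error is of order $(1+\min(n+m,\log N))/N$. Its exact constant is found whenever $n+m\to\infty$, at any speed. The constant solves an extremal problem for Green potentials, which is evaluated in closed form at frequencies $0$ and $\pi$. It is attained by a trapezoidal window whose bias is estimated from an ARMA fit. To first order, the ARMA assumption ceases to help exactly when $n+m$ reaches $\log N/(2d)$. Quadratic estimators with nonrandom coefficients, and their positive parts, gain nothing from it even for ARMA(2,2).

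**Keywords.** ARMA models, bias reduction, Blaschke products, flat-top lag-windows, Green potentials, minimax risk, variance estimation.

## 1. Introduction

Let $X_1,\dots,X_N$ be a stretch of a real stationary series with mean zero, autocovariance $R(s)$, and spectral density $f(w)=\frac1{2\pi}\sum_sR(s)e^{-jsw}$, where $j=\sqrt{-1}$. A frequency $w\in[0,\pi]$ is fixed throughout. We put $\eta=1$ if $w\in\{0,\pi\}$, and $\eta=0$ otherwise.

By correcting the bias of Bartlett's estimator, Politis and Romano (1994) arrived at the trapezoidal lag-window $\lambda(s)$. It equals 1 for $|s|\le\bar m$, vanishes for $|s|\ge M$, and is linear in between. With the unbiased sample autocovariances $\check R(s)=(N-|s|)^{-1}\sum_{t=1}^{N-|s|}X_tX_{t+|s|}$, the resulting estimator is

$$\check f(w)=\frac1{2\pi}\sum_s\lambda(s)\check R(s)e^{-jsw}.\tag{1}$$

They obtained mean squared error $O(1/N)$ for moving averages and $O(\log N/N)$ for ARMA processes. They remarked that their estimator falls short of the parametric rate in the second case, but gave no lower bound. Data-driven bandwidths were supplied by Politis (2003); see McElroy and Politis (2022) for a recent account.

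To ask what the best possible performance is, fix $d>0$ and $0<b<D$. Let $\mathcal F$ be the class of spectral densities satisfying

$$|R(s)|\le De^{-d|s|}\ \text{ for all }s,\qquad 2\pi f\ge b\ \text{ everywhere}.\tag{2}$$

Let $\mathcal F(n,m)$ consist of the ARMA spectral densities in $\mathcal F$ with autoregressive order at most $n$ and moving average order at most $m$. Poles may coalesce, and they may nearly cancel with zeros. For Gaussian data define

$$\mathrm{Risk}_N(n,m)=\inf_{\hat f}\ \sup_{f\in\mathcal F(n,m)}E\Big(\frac{\hat f}{f(w)}-1\Big)^2,$$

where the infimum is over all estimators. Define $\mathrm{Risk}_N(\mathcal F)$ in the same way.

Two extreme situations are well understood. Sharp minimax theory for nonparametric classes with geometrically decaying autocovariances goes back to Golubev (1993) and Efromovich (1998); see also Goldenshluger and Zeevi (2001). For our class the nonparametric benchmark is

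$$\mathrm{Risk}_N(\mathcal F)\sim\frac{2(1+\eta)H}{N},\qquad H=\frac{\log N}{2d}.\tag{3}$$

We recover (3) as a special case and do not regard it as new.

At the other extreme, for a fixed identifiable model, the asymptotic variance of a parametric spectral estimate can be expressed through Poisson kernels at the poles and zeros (cf. Ninness (2003), Xie and Ljung (2004)). Such formulas do not determine $\mathrm{Risk}_N(n,m)$. They are limits at a single model, and they take no account of whether its poles can be resolved from $N$ observations.

We show that $H$ in (3) must be replaced by an *effective number of lags* $T$, which we identify for all $n$, $m$ and $N$. It can be much larger than the number $n+m$ of ARMA coefficients. To our knowledge, neither this constant nor an estimator attaining it was previously available.

The paper is arranged as follows. Section 2.1 defines $T$, and Sections 2.2 and 2.3 give matching lower and upper bounds. Section 2.4 evaluates $T$ at $w=0$ and $w=\pi$, and Section 2.5 treats quadratic estimators. Section 3 gives some numerical values, and Section 4 contains comments. The proofs are in the Appendix.

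## 2. Bias reduction and its limits in ARMA models

**2.1. The effective number of lags.** Put

$$\rho=e^{-d},\qquad L=\tfrac12\log N=dH,\qquad k=|n-m|,\qquad q=\min(n,m),$$

so that $n+m=k+2q$. The Green function and the Poisson kernel of the unit disc are

$$G(z,a)=\log\Big|\frac{1-\bar az}{z-a}\Big|,\qquad P_w(a)=\frac{1-|a|^2}{|e^{jw}-a|^2}.$$

For a measure $\nu$ write $G^\nu(z)=\int G(z,a)\,d\nu(a)$. Let $\Gamma_r$ be the circle $|z|=r$, and let $\sigma_r$ be the uniform probability measure on it. "Symmetric" will mean invariant under complex conjugation.

For $0<r<1$, call a measure $\nu$ on $\Gamma_r$ *admissible* if

- $\nu=\alpha\sigma_r+\nu_1$, where $0\le\alpha\le k$ and $\nu_1$ is nonnegative, symmetric, and of mass at most $2q$;
- $G^\nu\le L$ throughout the unit disc.

Define

$$T_r=\sup\Big\{\int P_w\,d\nu:\ \nu\text{ admissible on }\Gamma_r\Big\},\qquad T=T_\rho.\tag{4}$$

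The definition can be read as follows, say for $m\ge n$. The difference of two competing spectra, continued into the disc, has at most $2q$ free poles and $k$ further poles at the origin. A pole at $a$ costs as much variance as $P_w(a)$ lags. If the difference has size $N^{-1/2}$ on the unit circle, then (2) allows it to grow by a factor of only about $e^L$ before reaching $\Gamma_\rho$. This limits how tightly its poles can cluster.

**Lemma 1.** *For all $n,m\ge0$ and $N\ge2$:*

*(a) $\min(n+m,H)\le T\le\min(k+2q\coth(d/2),\,H)$.*

*(b) $H-T\ge c_d(H-n-m)$, where $c_d>0$ depends only on $d$. Hence $T=H$ if and only if $n+m\ge H$.*

*(c) Given $\epsilon>0$, we have $|T_r-T|\le\epsilon T$ for all $r$ in a neighborhood of $\rho$ that depends only on $\epsilon$ and $d$.*

**2.2. A lower bound for all estimators.** The first theorem holds uniformly in the orders.

**Theorem 1.** *For each $\epsilon\in(0,1)$ there are constants $C$ and $N_0$, depending only on $\epsilon,b,d,D,w$, such that for all $n,m\ge0$ and $N\ge N_0$,*

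$$N\,\mathrm{Risk}_N(n,m)\ge2(1+\eta)(1-\epsilon)T-C.$$

The proof constructs a one-parameter family of ARMA spectra that is asymptotically as hard as the whole class. Its poles discretize a nearly extremal measure in (4).

**2.3. Correcting the bias of the trapezoidal window.** The bias of (1) is exactly $\frac1{2\pi}\sum_s(\lambda(s)-1)R(s)e^{-jsw}$. We estimate it from a fitted model.

For an integer $J$, choose a member of $\mathcal F(n,m)$ whose autocovariance $R^\circ$ minimizes $\sum_{|s|\le J}(\check R(s)-R^\circ(s))^2$ to within $1/N$. Taking the first such member of a fixed countable dense subset makes the choice measurable. The corrected estimator is

$$f^*(w)=\check f(w)+\frac1{2\pi}\sum_{s=-\infty}^\infty(1-\lambda(s))R^\circ(s)e^{-jsw}.\tag{5}$$

The fit need not be efficient, and its parameters need not be identifiable. Gaussianity is not required either.

**Theorem 2.** *Let $\epsilon\in(0,1)$. Assume that $\{X_t\}$ is fourth-order stationary with mean zero, that $f\in\mathcal F(n,m)$, and that $\sum_{s,t,u}|\mathrm{cum}(X_0,X_s,X_t,X_u)|\le K$. There are constants $A=A(b,d,D)$ and $C=C(\epsilon,b,d,D,w,K)$ such that, if $N\ge8$ and the integers $\bar m,M,J$ satisfy*

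$$(1+\epsilon)T\le\bar m<M\le N^{1/3},\qquad A(1+T)\le J\le N^{1/3},$$

*then*

$$\Big\{N\,E\Big(\frac{f^*(w)}{f(w)}-1\Big)^2\Big\}^{1/2}\le\sqrt{(1+\eta)(M+\bar m)}+C\Big(1+\frac J{M-\bar m}\Big).$$

After the correction, the flat top has to cover only about $T$ lags instead of $H$. As Politis and Romano (1994) observed, taking the positive part cannot increase the error. Theorems 1 and 2 together give the main result.

**Corollary 1.** *Let $n=n_N$ and $m=m_N$ be arbitrary sequences of orders, and let $N\to\infty$.*

*(a) If $n+m\to\infty$, then*

$$\mathrm{Risk}_N(n,m)\sim\frac{2(1+\eta)T}{N},$$

*and this risk is attained by (5) with suitable nonrandom $\bar m,M,J$.*

*(b) In every case, $\mathrm{Risk}_N(n,m)$ is of exact order $(1+\min(n+m,\log N))/N$.*

*(c) Relation (3) holds, and $\mathrm{Risk}_N(n,m)\sim\mathrm{Risk}_N(\mathcal F)$ if and only if $\liminf\,(n+m)/H\ge1$.*

In particular, for fixed orders the logarithm can be removed uniformly over $\mathcal F(n,m)$, including near pole-zero cancellations.

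**2.4. The case of the variance of the sample mean.** The limiting variance of the normalized sample mean is $2\pi f(0)$, so $w=0$ is of special interest. Lemma 1 gives $T=\min(n+m,H)$ if $q=0$ or $n+m\ge H$. The next theorem covers all remaining cases.

**Theorem 3.** *Let $w\in\{0,\pi\}$, $q\ge1$ and $n+m<H$. Put $\ell=d(H-k)/(2q)$. Then*

$$T=k+\frac{2q}{\Phi(\ell)},\qquad\Phi(\ell)=\tanh\frac d2+4\sum_{i=1}^\infty(-1)^{i-1}\frac{\sinh(id)}{e^{2i\ell}-1}.\tag{6}$$

*The supremum in (4) is attained with $\alpha=k$ and with $\nu_1$ a multiple of the Green equilibrium measure of an arc of $\Gamma_\rho$ centered at $\rho e^{jw}$.*

For $n=m$ there are thus three regimes:

- If $n=o(\log N)$, then $T\sim2n(1+\rho)/(1-\rho)$, and the extremal arc shrinks to a point.
- If $n$ is proportional to $\log N$ and $2n<H$, the measure spreads over a proper arc, and $T$ is given by (6).
- If $2n\ge H$, the uniform measure $H\sigma_\rho$ is extremal, and $T=H$.

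**2.5. Lag-windows alone cannot remove the logarithm.** Call an estimator *quadratic* if it equals $c_0+\sum_{t,u}A_{tu}X_tX_u$ with nonrandom real coefficients. These may depend on $N,w,b,d,D$. Lag-window, batch means and multitaper estimators with nonrandom tuning are all of this form.

**Theorem 4.** *For each $N$, let $\hat f_N$ be a quadratic estimator or the positive part of one. Then, for Gaussian data,*

$$\sup_{f\in\mathcal F(2,2)}E\Big(\frac{\hat f_N}{f(w)}-1\Big)^2\ge(1-o(1))\,\frac{2(1+\eta)H}{N}.$$

For these estimators, ARMA(2,2) is as hard as all of $\mathcal F$, constant included. The rate of Politis and Romano therefore cannot be improved by changing the shape of the window, although (5) improves it by a factor of order $\log N$ on the same class.

## 3. Some numerical values

Take $w=0$ and $n=m\sim\gamma\log N$ with $4\gamma d<1$, so that $\ell\to1/(4\gamma)$. By Corollary 1 and Theorem 3, the ratio of the ARMA minimax risk to the nonparametric one tends to $4\gamma d/\Phi(1/(4\gamma))$. Counting parameters would instead suggest the ratio $(n+m)/H\to4\gamma d$. Table 1 compares the two.

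| | $\gamma=1/32$ | $\gamma=1/16$ | $\gamma=1/8$ | $\gamma=1/4$ |
|---|---|---|---|---|
| Parameter count, $(n+m)/H$ | 0.013 | 0.026 | 0.053 | 0.105 |
| Ratio of minimax risks, $T/H$ | 0.250 | 0.499 | 0.875 | 0.998 |

Table 1. Limiting ratios at $w=0$ for $\rho=0.9$, computed from (6).

In the last column, the model has about one tenth as many coefficients as the nonparametric estimator has lags. Yet it lowers the minimax risk by only 0.2%. As $d\to0$ with $\gamma=1/4$, the first ratio tends to zero while the second remains about 0.998. For persistent series, almost all the worst-case benefit of an ARMA model is lost long before the exact threshold $n+m=H$.

## 4. Practical comments and conclusions

**4.1. Some practical comments.** The estimator (5) uses $n,m,b,d,D$, and adaptation to them is not claimed. The fit is a nonconvex problem whose computation we have not studied. Since $T$ grows at most logarithmically, the entries of Table 1 may be approached slowly, and they should not be read as finite-sample results.

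**4.2. Conclusions.** Extending a Fourier series by a rational tail is an old idea (cf. Morton and Gray (1984), Hart (1988)). So is combining a parametric fit with a lag-window, as in prewhitening (cf. Andrews and Monahan (1992)). What is added here is the window length that makes such a combination minimax, together with the matching lower bound.

The closest relatives of Corollary 1 are the two theories recalled in the Introduction. The fixed-model formulas correspond to the objective $\int P_w\,d\nu$ in (4). The nonparametric theory corresponds to the case in which only the constraint $G^\nu\le L$ is active. For orders proportional to $\log N$ and below the threshold, both the mass and the potential constraint matter.

Two tools are borrowed from complex analysis. The use of Green potentials, with each free pole counted twice, is familiar from rational approximation (cf. Gonchar and Rakhmanov (1989)). The integration over symmetric arcs in the proof of Theorem 3 is in the spirit of Baernstein (1974).

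## Appendix: Technical proofs

Constants $C$ may change from line to line, but never depend on $n,m,N$, the window, or the particular spectral density. Rescaling the data does not affect relative errors, so we assume $b<1<D$.

Write $S(z)=\sum_sR(s)z^s$, so that $S(e^{jt})=2\pi f(t)$. By (2), the functions $S$ are holomorphic on $\rho<|z|<1/\rho$ and uniformly bounded on its compact subsets.

We use two standard facts (cf. Saff and Totik (1997), Chapter II).

- *Riesz representation.* Suppose a function is continuous on the closed disc, zero on $\Gamma_1$, superharmonic inside, and harmonic off a compact subset $E$ of the open disc. Then it equals $G^\nu$ for a unique measure $\nu\ge0$ on $E$.
- *Maximum principle for potentials.* If $\nu\ge0$ has compact support in the disc, any upper bound for $G^\nu$ on the support holds throughout the disc.

Direct calculation gives $G^{\sigma_r}(z)=\min(\log\frac1r,\log\frac1{|z|})$ and

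$$G(z,a)=\frac12\log\Big(1+\frac{(1-|z|^2)(1-|a|^2)}{|z-a|^2}\Big)\le\frac{1-|a|^2}{|z-a|^2}\log\frac1{|z|}.\tag{7}$$

The inward normal derivative of $G^\nu$ at $e^{jw}$ is $\int P_w\,d\nu$.

For a finite symmetric list $a=(a_i)$ in the disc, let $B_a(z)=\prod_i(z-a_i)/(1-\bar a_iz)$. This Blaschke product has real coefficients, and $|B_a(z)|=\exp(-\sum_iG(z,a_i))$.

**PROOF OF LEMMA 1.** The measure $\min(n+m,H)\sigma_\rho$ is admissible. Also $\int P_w\,d\sigma_\rho=1$, and $P_w\le\coth(d/2)$ on $\Gamma_\rho$. This gives all of (a) except $T\le H$.

For admissible $\nu$, the function $u(z)=H\log(1/|z|)-G^\nu(z)$ is harmonic on $\rho<|z|<1$. Its lower limits on both boundary circles are nonnegative, so $u\ge0$. Its inward derivative at $e^{jw}$ is $H-\int P_w\,d\nu$, and (a) follows.

For (b), assume $n+m<H$. The mean of $u$ on $\Gamma_{\sqrt\rho}$ is at least $(d/2)(H-n-m)$. Harnack's inequality on that circle, followed by the maximum principle, gives

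$$u(z)\ge c_d(H-n-m)\log(1/|z|),\qquad\sqrt\rho\le|z|\le1.$$

Differentiating at $e^{jw}$ proves (b).

For (c), note that

$$G(re^{js},re^{jt})=\frac12\log\Big(1+\frac{\sinh^2(\log r)}{\sin^2((s-t)/2)}\Big).$$

Move an admissible measure radially from $\Gamma_r$ to $\Gamma_{r'}$, and divide it by $\kappa=\max(1,\sinh^2(\log r')/\sinh^2(\log r))$. Since $\log(1+\kappa x)\le\kappa\log(1+x)$, the new potential is at most $L$ on $\Gamma_{r'}$, hence everywhere. So the new measure is admissible. As $r,r'\to\rho$, both $\kappa$ and $P_w(r'e^{jt})/P_w(re^{jt})$ tend to 1, uniformly in $t$ and $w$. Applying this in both directions proves (c). ∎

**PROOF OF THEOREM 1.** All $o(1)$ terms are uniform in $n$ and $m$.

*Step 1: placing the poles.* By Lemma 1(c), fix $r<\rho$ with $T_r\ge(1-\epsilon)T$. Multiplying a nearly extremal measure by $1-\epsilon$ gives an admissible $\nu=\alpha\sigma_r+\nu_1$ on $\Gamma_r$ with

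$$G^\nu\le(1-\epsilon)L,\qquad\int P_w\,d\nu\ge(1-\epsilon)^2T-1.$$

Put $l=\lfloor\alpha\rfloor\le k$. Fold $\nu_1$ onto the upper semicircle. Cut the folded measure into consecutive pieces of mass 4, splitting atoms if necessary, and discard a remainder of mass less than 4. From the arc of each piece choose one point, and list it together with its conjugate.

This gives a symmetric list $a_1,\dots,a_p$ with $p\le q$. For smooth $\varphi$ on $\Gamma_r$,

$$\Big|2\sum_i\varphi(a_i)-\int\varphi\,d\nu_1\Big|\le4\big(\sup|\varphi|+\text{total variation of }\varphi\big).$$

Applied to $\varphi=P_w$, this yields

$$\tau:=l+2\sum_iP_w(a_i)\ge(1-\epsilon)^2T-C.\tag{8}$$

Applied to $\varphi=G(z,\cdot)$ with $z\in\Gamma_\rho$, it yields $ld+2\sum_iG(z,a_i)\le(1-\epsilon)L+C$. Put $B=B_a$ and $\beta=\max_{|z|\le1/\rho}|B(z)|\ge1$. Since $|B(1/\bar z)|=1/|B(z)|$,

$$\rho^{-l}\beta^2\le CN^{(1-\epsilon)/2}.\tag{9}$$

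Also $l+2p\le\nu(\Gamma_r)\le H$, because $G^\nu(0)\le L$. We may assume $l+2p\ge1$, since otherwise (8) makes the theorem trivial.

*Step 2: choosing a direction.* Let $\Theta$ be a Blaschke product with symmetric zeros $c_1,\dots,c_h$. Let $\mathcal E(\Theta)$ be the space of functions $zY(z)/\prod_i(1-c_iz)$, where $Y$ is a real polynomial of degree less than $h$. Give it the norm of $L^2(\sigma_1)$.

This is $z$ times the real-coefficient part of the model space of $\Theta$. We need two standard properties (cf. Garcia, Mashreghi and Ross (2016)). First, $\mathcal E(\Theta_1\Theta_2)$ is the orthogonal sum of $\mathcal E(\Theta_1)$ and $\Theta_1\mathcal E(\Theta_2)$. Second, any orthonormal basis $(e_i)$ satisfies the rational identity

$$\sum_ie_i(z)\overline{e_i(z')}=z\bar z'\,\frac{1-\Theta(z)\overline{\Theta(z')}}{1-z\bar z'}.\tag{10}$$

In particular, $\sum_i|e_i(e^{jt})|^2=\sum_iP_t(c_i)$.

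Take $\Theta=z^lB^2$ and $\zeta=e^{jw}$. Then

$$\sum_i(2\,\mathrm{Re}\,e_i(\zeta))^2=2\tau+2\,\mathrm{Re}\sum_ie_i(\zeta)^2.$$

If $\eta=1$, the last sum equals $\tau$. If $\eta=0$, then (10) with $z=\zeta$ and $z'=\bar\zeta$ bounds its modulus by $1/\sin w$. Hence some $e_*\in\mathcal E(\Theta)$ of norm one satisfies

$$(2\,\mathrm{Re}\,e_*(\zeta))^2\ge2(1+\eta)\tau-C.\tag{11}$$

Decompose $e_*=u+z^l(x+By)$, where $u\in\mathcal E(z^l)$ and $x,y\in\mathcal E(B)$ have norms at most one. By (10) on $\Gamma_{1/\rho}$ and the maximum principle,

$$|u|\le C\rho^{-l},\qquad|x|,|y|\le C\beta\qquad\text{for }|z|\le1/\rho.\tag{12}$$

On $\Gamma_1$, all three functions are $O(\sqrt{\log N})$.

*Step 3: a curve inside the ARMA class.* Put $\kappa=\beta N^{-1/2+\epsilon/4}$ and $t_0=N^{-1/2+\epsilon/8}$. For real $|t|\le t_0$ define

$$F_t=tu+z^l\,\frac{\kappa B+tx}{1-ty/\kappa}=\kappa z^lB+tu+\frac{t\,z^l(x+By)}{1-ty/\kappa}.$$

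By (12), $|ty/\kappa|\le CN^{-\epsilon/8}$ on $|z|\le1/\rho$. For large $N$, the function $F_t$ is therefore holomorphic there, and (9) gives $|F_t|\le CN^{-\epsilon/4}$.

The first expression shows that $F_t$ is a ratio of real polynomials. Its denominator $Q_t=(1-ty/\kappa)\prod_i(1-a_iz)$ has degree at most $p$, and its numerator has degree at most $p+l$.

Let $U_t(z)=1+F_t(z)+F_t(1/z)$. On $\Gamma_1$, the function $|Q_t|^2U_t$ is a positive even trigonometric polynomial of degree at most $p+l$. By the Fejér–Riesz factorization, $U_t/2\pi$ is an ARMA$(p,p+l)$ spectral density.

Put $S_t=U_t$ if $m\ge n$, and $S_t=1/U_t$ if $n>m$. In either case the orders are at most $(n,m)$. Moreover $S_t=1+O(N^{-\epsilon/4})$ on $\rho\le|z|\le1/\rho$. Since $b<1<D$, Cauchy's estimates show that (2) holds for large $N$. Thus $S_t/2\pi\in\mathcal F(n,m)$.

*Step 4: the information inequality.* We have $\partial_tF_t=u+z^l(x+By)(1-ty/\kappa)^{-2}$. Hence, uniformly in $t$ and on $\Gamma_1$,

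$$\partial_tS_t=\pm2\,\mathrm{Re}\,e_*+O(N^{-\epsilon/9}),\tag{13}$$

with a fixed sign. Since $e_*(0)=0$, it follows that $\int(\partial_tS_t)^2d\sigma_1=2+o(1)$.

The eigenvalues of the covariance matrix $\Sigma_t$ of the sample are at least $\min_{\Gamma_1}S_t$. The Fisher information therefore satisfies

$$I(t)=\tfrac12\mathrm{tr}\,[(\Sigma_t^{-1}\partial_t\Sigma_t)^2]\le\frac{N\int(\partial_tS_t)^2d\sigma_1}{2(\min_{\Gamma_1}S_t)^2}=N(1+o(1)).$$

Put $\psi(t)=S_t(\zeta)$, and give $t$ the prior density $\varpi(t)=t_0^{-1}\cos^2(\pi t/2t_0)$ on $[-t_0,t_0]$. The van Trees inequality (Gill and Levit (1995)) states that every estimator $\hat\psi$ satisfies

$$\int E_t(\hat\psi-\psi(t))^2\varpi(t)\,dt\ge\frac{(\int\psi'\varpi)^2}{\int I\varpi+\pi^2/t_0^2}.$$

Here $t_0^{-2}=o(N)$ and $\psi=1+o(1)$. By (8), (11) and (13),

$$N\,\mathrm{Risk}_N(n,m)\ge(1-o(1))\,2(1+\eta)(1-\epsilon)^2T-C.$$

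Running the argument with $\epsilon/3$ in place of $\epsilon$ proves the theorem. ∎

**PROOF OF THEOREM 2.** The proof rests on three propositions. In the first two, $S_1$ and $S_2$ correspond to arbitrary members of $\mathcal F(n,m)$, and

$$g(z)=S_1(z)-S_2(z)=\sum_sg_sz^s,\qquad\delta=\max_{\Gamma_1}|g|+N^{-1/2}.$$

**Proposition 1.** *For $r\in(\rho,1)$ there is an admissible measure $\nu$ on $\Gamma_r$, depending on $g$, such that*

$$|g(z)|\le C\delta\exp G^\nu(z),\qquad r\le|z|\le1,$$

*where $C$ depends only on $r,b,d,D$.*

PROOF OF PROPOSITION 1. After reflecting roots and cancelling common factors, each $S\in\{S_1,S_2\}$ is a positive multiple of

$$\frac{\theta(z)\theta(1/z)}{\phi(z)\phi(1/z)},\qquad\phi(z)=\prod_{i=1}^n(1-a_iz),\quad\theta(z)=\prod_{i=1}^m(1-c_iz).$$

Here $\phi$ and $\theta$ are real and coprime, and $|a_i|,|c_i|<1$, with zero values allowed. By (2), $|a_i|\le\rho$. Both $z^{m-n}B_aS$ and $z^{n-m}B_c/S$ are holomorphic on the closed disc. Denote the lists belonging to $S_1$ by $a,c$, and those belonging to $S_2$ by $a',c'$.

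We first show that

$$|g(z)|\le C\delta|z|^{-k}\exp G^{\nu_0}(z),\qquad r\le|z|\le1,\tag{14}$$

where $\nu_0$ is the counting measure of a symmetric list of at most $2q$ points in $|z|\le r$.

If $m\ge n$, this is the maximum principle for $z^kB_aB_{a'}g$.

If $n>m$, the same principle gives

$$|1/S_1-1/S_2|\le b^{-2}\delta\,|z|^{-k}/|B_cB_{c'}|.\tag{15}$$

Write $B_c=B^{\rm in}B^{\rm out}$, where $B^{\rm out}$ contains the $c_i$ with $|c_i|>r$. These points are zeros of $S_1$, and their number is bounded by a constant. Indeed, the functions $S$ obeying (2) form a normal family on $\rho<|z|<1/\rho$. No limit of the family vanishes identically, so Hurwitz's theorem bounds the number of zeros in $r\le|z|\le1$.

It follows that $|B^{\rm out}|$ is bounded below on $\Gamma_{(r+\rho)/2}$. The function $S_1/B^{\rm out}$ is holomorphic between this circle and $\Gamma_1$, so it is bounded there by $C$. The same holds for $S_2$. Multiplying (15) by $|S_1S_2|$ proves (14), with $\nu_0$ counting the zeros of the two factors $B^{\rm in}$.

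We also have $|g|\le C\le C\delta e^L$ on $\Gamma_r$. Put

$$d_r=\log(1/r),\qquad\alpha=\min(k,L/d_r),\qquad v=\min(L-\alpha d_r,\ G^{\nu_0}).$$

Combining the two bounds gives

$$\log\frac{|g|}{C\delta}\le\min(L,\ kd_r+G^{\nu_0})=\alpha d_r+v\qquad\text{on }\Gamma_r.$$

The function $v$ is continuous, superharmonic, symmetric, and zero on $\Gamma_1$. In each of the regions $|z|<r$ and $r<|z|<1$, replace it by the harmonic function with the same boundary values. The result is at most $v$ and equals $v$ on $\Gamma_r$, so it is superharmonic. It is therefore $G^{\nu_1}$ for a symmetric measure $\nu_1$ on $\Gamma_r$.

Averaging over $\Gamma_r$ gives

$$d_r\,\nu_1(\Gamma_r)=\int v\,d\sigma_r\le\int G^{\nu_0}d\sigma_r\le2q\,d_r.$$

Since also $G^{\nu_1}\le L-\alpha d_r$, the measure $\nu=\alpha\sigma_r+\nu_1$ is admissible. The subharmonic function $\log|g|-G^\nu$ is at most $\log(C\delta)$ on $\Gamma_r$ and on $\Gamma_1$, hence between them. ∎

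**Proposition 2.** *(a) If $(1+\epsilon)T\le\bar m<M$, then*

$$\Big|\sum_s(1-\lambda(s))g_se^{-jsw}\Big|\le\frac{C\delta}{M-\bar m}.$$

*(b) There is $A=A(b,d,D)\ge1$ such that $\delta\le2\sum_{|s|\le J}|g_s|+2N^{-1/2}$ whenever $J\ge A(1+T)$.*

PROOF OF PROPOSITION 2. (a) Fix $r\in(\rho,1)$ with $T_r\le\sqrt{1+\epsilon}\,T$. Choose $0<\gamma<\min(1,\log(1/r))$ so small that

$$\frac{1-|a|^2}{|e^{j(w+u)}-a|^2}\le\sqrt{1+\epsilon}\,P_w(a)$$

for all $a\in\Gamma_r$ and all complex $|u|\le\gamma$. Both $r$ and $\gamma$ depend only on $\epsilon$ and $d$. Put $h(u)=g(e^{j(w+u)})$. Proposition 1 and (7) give

$$|h(u)|\le C\delta\,e^{\bar m\,\mathrm{Im}\,u},\qquad|u|\le\gamma,\quad\mathrm{Im}\,u\ge0.\tag{16}$$

The sum to be bounded equals $h(0)-\int_{-\pi}^\pi\Lambda(u)h(u)\,du$, where $\Lambda$ is the spectral window of $\lambda$. Writing $\Lambda$ as a difference of two Fejér kernels, we have $\Lambda=\mathrm{Re}\,\Lambda_+$ for real $u\ne0$, with

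$$\Lambda_+(u)=\frac{e^{j\bar mu}-e^{jMu}}{4\pi(M-\bar m)\sin^2(u/2)}.$$

The range $\gamma\le|u|\le\pi$ contributes at most $C\delta/(M-\bar m)$ to the integral.

The function $\Lambda_+$ has a simple pole at 0 with residue $-j/\pi$. Cauchy's theorem in the upper half-disc of radius $\gamma$, indented at 0, gives

$$\mathrm{p.v.}\int_{-\gamma}^\gamma\Lambda_+h\,du=h(0)-\int_{\text{semicircle}}\Lambda_+h\,du.$$

On the semicircle, $|\Lambda_+(u)|\le Ce^{-\bar m\,\mathrm{Im}\,u}/(M-\bar m)$. By (16), the last integral has modulus at most $C\delta/(M-\bar m)$. Since $h$ is real on the real axis, taking real parts proves (a).

(b) Apply Proposition 1 with $r=\rho^{2/3}$. The mass of $\nu$ is at most $\min(n+m,3H/2)$, which is at most $3T/2$ by Lemma 1(a). Hence $|g|\le C\delta e^{CT}$ on $\Gamma_{\rho^{1/3}}$. Cauchy's estimate gives

$$|g_s|=|g_{-s}|\le C\delta e^{CT}\rho^{|s|/3}.$$

For large enough $A$ we get $\sum_{|s|>J}|g_s|\le\delta/2$. Since $\delta\le\sum_s|g_s|+N^{-1/2}$, (b) follows. ∎

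The third proposition is a uniform version of the classical variance formula.

**Proposition 3.** *Assume (2) and the cumulant condition of Theorem 2, and let $N\ge8$ and $M\le N^{1/3}$. Then $N\,\mathrm{Var}\,\check R(s)\le C$ for $|s|\le N^{1/3}$, and*

$$\Big|N\,\mathrm{Var}\,\check f(w)-(1+\eta)f^2(w)\sum_s\lambda^2(s)\Big|\le C.$$

PROOF OF PROPOSITION 3. For $0\le s,t\le N^{1/3}$, the quantity $N\,\mathrm{Cov}(\check R(s),\check R(t))$ equals

$$\sum_u\omega_u\big[R(u)R(u+t-s)+R(u+t)R(u-s)+\mathrm{cum}(X_0,X_s,X_u,X_{u+t})\big].$$

Counting pairs of time indices with difference $u$ shows that $0\le\omega_u\le4$ and $|\omega_u-1|\le C(s+t+|u|)/N$. Put $V(v)=\sum_uR(u)R(u+v)$. By (2), the displayed sum is

$$V(t-s)+V(t+s)+O\Big(\frac{1+s+t}N\Big)+O\Big(\sum_u|\mathrm{cum}(X_0,X_s,X_u,X_{u+t})|\Big).$$

Summed over $s,t\le M$, the remainders are $O(1)$. Therefore

$$4\pi^2N\,\mathrm{Var}\,\check f(w)=\sum_vV(v)\sum_s\lambda(s)\lambda(s+v)\big[\cos vw+\cos(2s+v)w\big]+O(1).$$

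If $\eta=1$, the two cosines coincide. If $\eta=0$, summation by parts bounds the inner sum involving the second cosine by $C/\sin w$.

Finally, $|\sum_s\lambda(s)\lambda(s+v)-\sum_s\lambda^2(s)|\le2|v|$ and $\sum_v(1+|v|)|V(v)|\le C$. Since $\sum_vV(v)\cos vw=4\pi^2f^2(w)$, the proposition follows. ∎

To finish the proof of Theorem 2, take $g_s=R^\circ(s)-R(s)$. Then

$$f^*(w)-f(w)=\big[\check f(w)-E\check f(w)\big]+\frac1{2\pi}\sum_s(1-\lambda(s))g_se^{-jsw}.$$

The true $R$ is a competitor in the fit, so

$$\sum_{|s|\le J}g_s^2\le4\sum_{|s|\le J}(\check R(s)-R(s))^2+2/N.$$

Proposition 2(b), the Cauchy–Schwarz inequality and Proposition 3 give $E\delta^2\le CJ^2/N$. By Proposition 2(a), the second term of the error has root mean square at most $CJ/((M-\bar m)\sqrt N)$.

The first term is covered by Proposition 3, with $\sum\lambda^2\le\sum\lambda=M+\bar m$. Minkowski's inequality and $2\pi f(w)\ge b$ complete the proof. ∎

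**PROOF OF COROLLARY 1.** In Theorem 2 take

$$\bar m=\lceil(1+\epsilon)T\rceil,\qquad M=\bar m+\lceil\epsilon(1+T)\rceil,\qquad J=\lceil A(1+T)\rceil.$$

These are $O(\log N)$, and $J/(M-\bar m)$ is bounded for fixed $\epsilon$. Combine the result with Theorem 1 and rename $\epsilon$. For every $\epsilon>0$, all large $N$, and all $n,m$, we obtain

$$|N\,\mathrm{Risk}_N(n,m)-2(1+\eta)T|\le\epsilon T+C_\epsilon.\tag{17}$$

If $n+m\to\infty$, then $T\to\infty$ by Lemma 1(a), which gives (a). A single sequence of estimators attaining the constant is obtained by letting $\epsilon\to0$ slowly enough.

The van Trees inequality for white noise with variance in $(b,D)$ shows that $N\,\mathrm{Risk}_N(n,m)$ is bounded away from zero. Together with (17) and Lemma 1(a), this proves (b).

For (c), take (1) with $\bar m=\lceil H\rceil$ and $M=\bar m+1$. Its bias is $O(N^{-1/2})$ on $\mathcal F$, so Proposition 3 gives the upper bound in (3). Theorem 1 with $n+m\ge H$ gives the lower bound. The remaining claim follows from (17) and Lemma 1(a), (b). ∎

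**PROOF OF THEOREM 3.** The map $a\mapsto-a$ reduces the case $w=\pi$ to $w=0$.

*Step 1: the uniform part.* Put $\mu=2q$. Let $\Psi(x)$ be the supremum of $\int P_0\,d\nu_1$ over symmetric $\nu_1\ge0$ on $\Gamma_\rho$ with mass at most $\mu$ and $G^{\nu_1}\le x$. By the maximum principle for potentials,

$$T=\sup_{0\le\alpha\le k}\{\alpha+\Psi(L-\alpha d)\}.$$

The proof of Lemma 1(a) gives $\Psi(x)\le x/d$. For $0<x'<x$, scaling gives $\Psi(x')\ge(x'/x)\Psi(x)$, so $\Psi(x)-\Psi(x')\le(x-x')/d$. Hence $\alpha=k$ is optimal. It remains to compute $\Psi(L')$ for $L'=L-kd=\mu\ell$. Note that $\ell>d$, because $n+m<H$.

*Step 2: the candidate.* We use the circular slit mapping theorem (cf. Nehari (1952), Chapter VII). It provides a unique conformal map $\chi$ of the annulus $e^{-\ell}<|\xi|<1$ onto the unit disc minus a concentric circular arc $I$, such that $\Gamma_1$ goes to $\Gamma_1$, $\chi(-\rho)=0$ and $\chi(1)=1$. By uniqueness, $\chi$ commutes with conjugation.

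The function $-\log|\chi(\xi)|$ is the Green function of the annulus with pole at $-\rho$, plus $c\log(1/|\xi|)$ for some constant $c$. Take inward derivatives on $\Gamma_1$. The Poisson kernel of the annulus, found by separation of variables, gives

$$|\chi'(e^{jt})|=c+1-\frac d\ell+2\sum_{i\ge1}(-1)^i\frac{\sinh i(\ell-d)}{\sinh i\ell}\cos it.$$

The mean of the left side is 1, so $c=d/\ell$. Hence $I$ lies on the circle of radius $e^{-c\ell}=\rho$. Since $\chi$ is positive on $(e^{-\ell},1)$, the symmetric arc $I$ contains the point $\rho$. Thus $I=\{\rho e^{jt}:|t|\le t_1\}$ for some $t_1<\pi$. The identity

$$\frac{\sinh i(\ell-d)}{\sinh i\ell}=\rho^i-\frac{2\sinh(id)}{e^{2i\ell}-1}$$

gives $|\chi'(1)|=\Phi(\ell)$.

Extend $\mu\log(1/|\chi^{-1}(z)|)$ to $I$ by its boundary value $L'$, which is its maximum. The extension is continuous and superharmonic, so it equals $G^{\nu^*}$ for a symmetric measure $\nu^*$ on $I$. Its potential is constant on $I$, so $\nu^*$ is a multiple of the Green equilibrium measure of $I$.

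The inward derivative of $G^{\nu^*}$ on $\Gamma_1$ is $\mu|(\chi^{-1})'|$. Taking its mean shows that $\nu^*$ has mass $\mu$. Taking its value at 1 gives $\int P_0\,d\nu^*=\mu/\Phi(\ell)$.

*Step 3: optimality.* Let $\nu_1$ be any competitor. The measure $(L'/d)\sigma_\rho$ has potential at most $L'$, mass greater than $\mu$, and objective value $L'/d\ge\int P_0\,d\nu_1$. By taking a convex combination with it, we may assume that $\nu_1$ has mass exactly $\mu$.

Regard $\omega=\nu^*-\nu_1$ as a measure in the angle $t$. It is even and has total mass zero. It has no atoms, since both potentials are bounded. Put $W(t)=\omega([0,t])$ on $[0,\pi]$, and extend $W$ to a continuous odd periodic function. Then $W\ge0$ on $[t_1,\pi]$. Define

$$Z(z)=\int_{-\pi}^\pi G(z,\rho e^{jt})W(t)\,dt.$$

The function $Z$ is continuous on the closed disc, and it vanishes on $\Gamma_1$ and on the real axis. On each circle $\Gamma_x$ it is a convolution with $W$, and $dW=\omega$. Therefore

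$$Z(xe^{j\theta})=\int_0^\theta G^\omega(xe^{jt})\,dt,\qquad0<x<1.\tag{18}$$

On $I$ we have $G^\omega=L'-G^{\nu_1}\ge0$, so (18) gives $Z\ge0$ on the upper half of $I$. In the rest of the upper half-disc, $Z$ is superharmonic, because $W\ge0$ on $[t_1,\pi]$. By the minimum principle, $Z\ge0$ on the whole upper half-disc.

Letting $\theta\downarrow0$ in (18) gives $G^\omega(x)\ge0$ for $\rho<x<1$. The inward derivative at 1 now yields $\int P_0\,d\omega\ge0$. Hence $\nu^*$ is optimal, and (6) follows. ∎

**PROOF OF THEOREM 4.** It suffices to consider those $N$ for which the maximal risk is at most $4H/N$.

First let $2\pi\hat f_N=Q=c_0+\sum A_{tu}X_tX_u$, with $(A_{tu})$ symmetric. Put $A_s=\sum_tA_{t,t+s}$, with $A_s=0$ for $s\ge N$. For $a\in\Gamma_\rho$ and $\omega\in\{1,j\}$ consider

$$R(0)=1,\qquad R(s)=\kappa\,\mathrm{Re}(\omega a^s)\quad(s\ge1).$$

If $\kappa=\kappa(b,d,D)>0$ is small enough, then (2) holds. The series $\sum_{s\ge1}R(s)z^s$ is a ratio of real polynomials of degree at most two. As in Step 3 of the proof of Theorem 1, these spectra belong to $\mathcal F(2,2)$. So does that of unit white noise.

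All the corresponding biases are $O(\sqrt{H/N})$. Subtracting the bias under white noise, and using both values of $\omega$, gives

$$\Big|\sum_{s\ge1}(A_s-\cos sw)\,a^s\Big|\le C\sqrt{H/N},\qquad a\in\Gamma_\rho.$$

By Cauchy's estimate, $|A_s-\cos sw|\le C\sqrt{H/N}\,e^{ds}$. For any fixed $\epsilon\in(0,1)$, this tends to zero uniformly for $1\le s\le(1-\epsilon)H$. Under Gaussian white noise,

$$\mathrm{Var}\,Q=2\sum_{t,u}A_{tu}^2\ge\frac4N\sum_{s\ge1}A_s^2\ge(1-o(1))\,\frac{2(1+\eta)(1-\epsilon)H}N.$$

This proves the claim for quadratic estimators.

Now let $2\pi\hat f_N=\max(Q,0)$. Fix $f\in\mathcal F(2,2)$, let $r_+$ be the risk of $\hat f_N$ at $f$, and put $Y=Q/(2\pi f(w))-1$. Then $\mathrm{Prob}(Q<0)\le r_+$.

A polynomial of degree two in Gaussian variables satisfies $EY^4\le81(EY^2)^2$ (cf. Janson (1997), Chapter 5). By the Cauchy–Schwarz inequality,

$$EY^2\le r_++E\big(Y^21\{Q<0\}\big)\le r_++9\sqrt{r_+}\,EY^2.$$

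Since $r_+\le4H/N$, we get $r_+\ge(1-o(1))EY^2$ uniformly in $f$. The first part, applied to $Q$, completes the proof. ∎
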